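# Convergence and Selection of Multipliers in an Exponential Penalty Algorithm with a Vanishing Floor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Murphy's exponential penalty algorithm keeps its multipliers above a floor $L_k\to0$ while the penalty parameter $r_k$ grows. We ask what the floor does when the optimal multipliers are not unique. We consider monotone parameters and convex programs with a Slater point and a nonempty compact solution set. The multipliers converge on all such programs with $C^2$ data if and only if $\sum_k \log^2(r_kL_k)/r_k<\infty$. On analytic or semialgebraic programs they converge however slowly $r_k$ grows, provided $L_k$ is a tame function of $r_k$, such as a power. Finally, suppose that the data are $C^2$, strict complementarity fails, a strong second order condition holds, and $L_{k-1}/L_k$ is bounded. Then the primal error is asymptotic to a positive multiple of $\log(r_kL_k)/r_k$. If in addition the series diverges, then from every starting point the multipliers approach those that maximize a curvature of the Lagrangian.

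---

In [17] Murphy studied an algorithm for the nonlinear program NLP:

$$\underset{x\in E^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

It starts from any $\lambda^1>0$ and repeats two steps.

**Step 1:** Find a minimizer $x_k$ of

$$F_k(x)=f(x)+\sum_{i=1}^m\frac{\lambda_i^k}{r_k}\exp[r_kg_i(x)]. \tag{2}$$

**Step 2:** Put

$$\gamma_i^k=\lambda_i^k\exp[r_kg_i(x_k)],\qquad \lambda_i^{k+1}=\min[U_k,\max[L_k,\gamma_i^k]]. \tag{3}$$

The positive parameters satisfy $L_k<U_k$ and

$$r_k\to\infty,\quad L_k\to0,\quad U_k\to\infty,\quad r_kL_k\to\infty,\quad U_k/r_k\to0. \tag{4}$$

Murphy assumes unique multipliers and strict complementarity. Without these assumptions, do the multipliers still converge, and does the floor $L_k$ affect their limit?

With no bounds in (3) this is the method of Kort and Bertsekas [16], whose multipliers were shown to converge by Tseng and Bertsekas [19]. The analyses of safeguarded methods in [4], [12] concern limit points. For the quadratic augmented Lagrangian, De Marchi, Hoheisel and Mehlitz [9] recover convergence of the multipliers on convex programs by letting the safeguarding set grow; see also [5]. Here the box $[L_k,U_k]^m$ grows too, but it never contains an optimal multiplier if some constraint is nonbinding. Treating the floor as a summable error, in the spirit of [13], requires $\sum L_k<\infty$. For penalty methods without multiplier updates, the dual limit found in [1], [7] is a center determined by the penalty function.

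We show that the answer is governed by

$$t_k=\frac{\log(r_kL_k)}{r_k},\qquad \tau_k=r_kt_k^2. \tag{5}$$

Theorem 1 shows that $\sum\tau_k<\infty$ is the exact condition for convergence on all $C^2$ programs. Since $\tau_k=o(L_k)$, it is weaker than summability of the floor. Theorem 2 removes the condition for tame data and tame floors. Theorem 3 gives the primal rate and the selected multipliers when strict complementarity fails, under a second order condition and a bound on $L_{k-1}/L_k$.

The following assumptions, together with (4), are in force throughout.

1. The functions $f,g_1,\dots,g_m$ are finite and convex on $E^n$.
2. Some point satisfies all the constraints strictly.
3. The set $X^*$ of optimal solutions is nonempty and compact.
4. The sequence $r_k$ is nondecreasing and $L_k$ is nonincreasing.

Let $f^*$ be the optimal value, $\ell(x,\mu)=f(x)+\mu'g(x)$ the Lagrangian, and $\varphi(\mu)=\inf_x\ell(x,\mu)$ the dual function. The set $\Lambda=\{\mu\ge0:\varphi(\mu)=f^*\}$ of optimal multipliers is nonempty, convex and compact. Put

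$$B=\{i:\mu_i>0\text{ for some }\mu\in\Lambda\},\qquad \Lambda^+=\{\mu\in\Lambda:\mu_i>0\text{ for all }i\in B\}.$$

By convexity $\Lambda^+$ is nonempty. Write $\delta_k=\operatorname{dist}(\gamma^k,\Lambda)$. The letters $c$ and $C$ denote positive constants independent of $k$, and estimates involving $k$ are meant for all large $k$.

For $a\ge0$ and $b>0$ let $D(a,b)=a\log(a/b)-a+b$. For vectors, $D$ is the sum over all coordinates and $D_B$ is the sum over $B$. We use the standard relations

$$\frac{(a-b)^2}{2\max[a,b]}\le D(a,b)\le\frac{(a-b)^2}{b}, \tag{6}$$

$$D(\mu,\gamma)-D(\mu,\lambda)=(\gamma-\mu)\log(\gamma/\lambda)-D(\gamma,\lambda). \tag{7}$$

Step 1 is well defined. Indeed, a ray on which $F_k$ is bounded above has a direction of recession common to $f$ and all the $g_i$, which assumption 3 excludes. The functions $F_k$ and $\ell(\cdot,\gamma^k)$ have the same directional derivatives at $x_k$, so $\varphi(\gamma^k)=\ell(x_k,\gamma^k)$. Summing (7) over the coordinates then gives

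$$r_k[f^*-\varphi(\gamma^k)]+D(\gamma^k,\lambda^k)\le D(\mu,\lambda^k)\qquad\text{for }\mu\in\Lambda. \tag{8}$$

**Lemma 1.** *We have $\delta_k\to0$, $\operatorname{dist}(x_k,X^*)\to0$, and $\lambda_i^{k+1}=\max[L_k,\gamma_i^k]$ for large $k$. In particular, $\lambda^k$ and $\gamma^k$ are bounded and have the same limit points.*

*Proof.* Since $1/r_k\le L_k\le\lambda_i^k\le U_{k-1}$, the right side of (8) is at most $C(1+\log r_k+U_{k-1})=o(r_k)$. Hence $\varphi(\gamma^k)\to f^*$. Assumption 2 bounds $\gamma^k$, and upper semicontinuity of $\varphi$ gives $\delta_k\to0$. The bound $U_k$ is therefore eventually inactive.

For $x^*\in X^*$,

$$g_i(x_k)\le\frac{\log(Cr_k)}{r_k},\qquad f(x_k)\le F_k(x^*)\le f^*+\frac{mU_{k-1}}{r_k}.$$

So the convex function $\max[f-f^*,g_1,\dots,g_m]$ tends to its minimum value zero along $x_k$. Its set of minimizers is the compact set $X^*$, and the claim follows. ∎

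To account for the floor, define $\theta_L(s)=D(s,\max[s,L])$ for $s\ge0$. This function is convex and nonnegative, $\theta_L(0)=L$, and it vanishes for $s\ge L$. Its derivative at $s>0$ is $\log(s/\max[s,L])$. The next lemma is a form of the five point property of Csiszár and Tusnády [8], whose framework was applied to moving sets in [18].

**Lemma 2.** *For large $k$, every $i$ and every $\mu_i\ge0$,*

$$D(\mu_i,\lambda_i^{k+1})-D(\mu_i,\lambda_i^k)\le r_k(\gamma_i^k-\mu_i)g_i(x_k)+\theta_{L_k}(\mu_i)-\theta_{L_k}(\gamma_i^k). \tag{9}$$

*Proof.* Drop the indices and write $\lambda^+=\max[L,\gamma]$. We have $rg=\log(\gamma/\lambda)$, and convexity gives $\theta_L(\mu)-\theta_L(\gamma)\ge(\mu-\gamma)\log(\gamma/\lambda^+)$. The right side of (9) is thus at least $(\gamma-\mu)\log(\lambda^+/\lambda)$.

Either $\gamma=\lambda^+$, or $\gamma<\lambda^+=L\le\lambda$. In both cases the last expression is at least $(\lambda^+-\mu)\log(\lambda^+/\lambda)$. By (7) this is at least the left side of (9). ∎

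Summing (9) over $i$, we obtain for every $\mu\ge0$

$$D(\mu,\lambda^{k+1})-D(\mu,\lambda^k)\le r_k[\ell(x_k,\gamma^k)-\ell(x_k,\mu)]+\sum_i[\theta_{L_k}(\mu_i)-\theta_{L_k}(\gamma_i^k)]. \tag{10}$$

For $\mu\in\Lambda$ the right side is at most $mL_k$. On smooth programs most of this error is absorbed by the curvature of the dual function.

**Lemma 3.** *If $f$ and the $g_i$ have locally Lipschitz gradients, then $f^*-\varphi(\gamma^k)\ge c\delta_k^2$.*

*Proof.* Fix $x^*\in X^*$, and put $u_k=\nabla_x\ell(x^*,\gamma^k)$ and $v_k=-g(x^*)'\gamma^k\ge0$. The set $\Lambda$ consists of the nonnegative solutions of the linear equations $\nabla_x\ell(x^*,\mu)=0$ and $g(x^*)'\mu=0$. Hoffman's error bound for linear systems [15] gives

$$\delta_k\le C(|u_k|+v_k). \tag{11}$$

The sequences $\gamma^k$, $u_k$ and $v_k$ are bounded. So for a small fixed $s>0$,

$$\varphi(\gamma^k)\le\ell(x^*-su_k,\gamma^k)\le f^*-v_k-\tfrac s2|u_k|^2\le f^*-c\delta_k^2.\qquad∎$$

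**Theorem 1.** *(a) Suppose that $f$ and the $g_i$ have locally Lipschitz gradients and that $\sum\tau_k<\infty$. Then $\lambda^k$ converges to a point of $\Lambda^+$.*

*(b) Suppose that $\sum r_kt_k^p=\infty$ for an integer $p\ge2$. Then there is a program with $n=2$, $m=3$, $C^p$ data and a strongly convex objective, satisfying assumptions 1–3, on which $\lambda^k$ converges from no starting point. If the series diverges for every $p$, the data can be taken $C^\infty$.*

*Consequently, the multipliers converge on all $C^2$ programs satisfying assumptions 1–3 if and only if $\sum\tau_k<\infty$.*

*Proof of (a).* Fix $\mu\in\Lambda^+$. For $i\in B$ we have $\theta_{L_k}(\mu_i)=0$. For $i\notin B$ we have $\mu_i=0$ and $\gamma_i^k\le\delta_k$. The tangent to $\theta_{L_k}$ at $1/r_k$ gives

$$\theta_{L_k}(0)-\theta_{L_k}(s)\le r_kt_ks+1/r_k\qquad\text{for }s\ge0.$$

Since $\ell(x_k,\mu)\ge f^*$, inequality (10) and Lemma 3 yield

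$$D(\mu,\lambda^{k+1})-D(\mu,\lambda^k)\le-cr_k\delta_k^2+mr_kt_k\delta_k+m/r_k\le C\tau_k.$$

Hence $D(\mu,\lambda^k)$ has a finite limit for every $\mu\in\Lambda^+$. This keeps the coordinates in $B$ away from zero, so any limit point $\hat\mu$ of $\lambda^k$ lies in $\Lambda^+$. The limit of $D(\hat\mu,\lambda^k)$ must then be zero, and $\lambda^k\to\hat\mu$ by (6).

*Proof of (b).* Let $h$ be a $C^2$ function of one variable with $h(0)=h'(0)=0$ and $|h''|\le1$. For $x=(y,z)$ take

$$f=\tfrac12(y-1)^2+\tfrac12z^2,\quad g_1=y+z^2+h(z),\quad g_2=y+z^2-h(z),\quad g_3=-z. \tag{12}$$

Assumptions 1–3 hold, $X^*=\{0\}$, and $\Lambda$ is the segment from $(1,0,0)$ to $(0,1,0)$.

Stationarity in $z$ reads

$$[1+2(\gamma_1^k+\gamma_2^k)]z_k+(\gamma_1^k-\gamma_2^k)h'(z_k)=\lambda_3^ke^{-r_kz_k}.$$

Since $|h'(z)|\le|z|$, Lemma 1 shows that $c_kz_ke^{r_kz_k}=\lambda_3^k$, with $1\le c_k\le5$ and $L_k\le\lambda_3^k\le1$. It follows that, for large $k$,

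$$t_k/2\le z_k\le(\log r_k)/r_k. \tag{13}$$

We now construct $h$. Put $p_j=p$, or $p_j=j+1$ in the $C^\infty$ case. Fix a $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $0<a_j\le b_j\le1/2$ let

$$h_j(z)=\varepsilon_jz^{p_j}\chi(z/a_j)\chi(b_j/z)\quad\text{for }z>0,\qquad h_j(z)=0\quad\text{for }z\le0.$$

For either cutoff factor, $z^q$ times its $q$th derivative is bounded by a constant depending only on $q$. We can therefore fix $\varepsilon_j>0$, *before choosing $a_j$ and $b_j$*, so that the derivatives of $h_j$ of orders $0,\dots,p_j$ are bounded by $2^{-j}$. Then $h=\sum_{j\ge1}(-1)^jh_j$ has the required smoothness, and $|h''|\le1$.

Next choose blocks of indices $[k_j,k_j']$ inductively, starting with $a_0=1$ and so late that $r_k\ge e$ and $1/r_k<L_k\le1$ from then on. Take $k_j$ beyond the preceding block and so large that

$$b_j:=(\log r_{k_j})/r_{k_j}<a_{j-1}/4.$$

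Take $k_j'$ so large that

$$\sum_{k=k_j}^{k_j'}2\varepsilon_jr_k(t_k/2)^{p_j}\ge j+\log(2/L_{k_j}), \tag{14}$$

and let $a_j$ be the minimum of $t_k/2$ over the block.

The supports of the $h_j$ are disjoint. By (13), when $j$ is large, $h(z_k)=(-1)^j\varepsilon_jz_k^{p_j}$ throughout block $j$. Also, by (3),

$$\log(\gamma_1^k/\gamma_2^k)=\log(\lambda_1^k/\lambda_2^k)+r_k[g_1(x_k)-g_2(x_k)], \tag{15}$$

and here the last term is $2r_kh(z_k)$.

Let $j$ be large and even. If $\gamma_2^k<L_k$ somewhere in block $j$, then $\lambda_2^{k+1}=L_k$ at that index. Otherwise $\lambda_1^{k+1}/\lambda_2^{k+1}\ge\gamma_1^k/\gamma_2^k$ throughout the block. In that case $\log(\lambda_1^k/\lambda_2^k)$, which starts at or above $\log(L_{k_j}/2)$, ends at or above $j$, by (13)–(15).

Either way $\lambda_2^k$ tends to zero along a subsequence, so $(1,0,0)$ is a limit point. The odd blocks show that $(0,1,0)$ is another. ∎

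The function $h$ changes sign infinitely often, which analytic data cannot do near a point. We next show that such oscillation, in the data or in the floor, is needed for nonconvergence.

Call a function *definable* if it is definable in $\mathbb R_{\mathrm{an,exp}}$, the real field expanded by restricted analytic functions and the exponential. This class contains the semialgebraic functions, real powers, $\exp$, $\log$, and restrictions to closed balls of functions real analytic on $E^n$. It is closed under arithmetic, composition, inversion, and minimization over definable sets. We use three facts from [10], [11]:

- A definable function of one variable is, for large arguments, continuous, of constant sign, and constant or strictly monotone.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is eventually bounded by a finite iterate of $\exp$.

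Let $\log_j$ be the $j$th iterate of the logarithm, and put $\omega_0=0$ and $\omega_j(r)=(\log_jr)^{-2}$. Apply the third fact to the inverse of $1/\nu$, where $\nu$ is definable, positive, and tends to zero as $r\to\infty$. It shows that for every sufficiently large $j$,

$$\nu(r)\le\omega_j(r)\quad\text{for large }r. \tag{16}$$

Comparison with a path of finite length goes back to [2], and definability was used for central paths in [14]. Convergence at any speed of the parameter was proved in [3] for the exponential penalty flow of a linear program. The added difficulty here is that $D$ is singular on the boundary of the orthant, and the path may approach that boundary much more slowly than the iterates do.

**Theorem 2.** *Suppose that the restrictions of $f$ and the $g_i$ to closed balls are definable, and that $L_k=L(r_k)$ for a definable function $L$. Then $\lambda^k$ converges to a point of $\Lambda$.*

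No differentiability is assumed, and $r_k$ may grow arbitrarily slowly. Admissible floors include $L(r)=r^{-\alpha}$ with $0<\alpha<1$, and $L(r)=1/\log r$.

*Proof.* Let $X$ be a closed ball containing all the $x_k$. Let $Q=[0,M]^m$, with $M\ge1$, contain all the $\gamma^k$ and $\lambda^k$. For large $r$ and $\mu\in Q$ put

$$\Phi(r,\mu)=-r\min_{x\in X}\ell(x,\mu)+\sum_i\theta_{L(r)}(\mu_i),\qquad G(r,\mu)=\Phi(r,\mu)-\min_Q\Phi(r,\cdot).$$

The function $G$ is definable, nonnegative, and continuous in $\mu$. By (10),

$$D(\mu,\lambda^{k+1})+G(r_k,\gamma^k)\le D(\mu,\lambda^k)+G(r_k,\mu)\qquad\text{for }\mu\in Q. \tag{17}$$

Call a definable curve $\nu(r)\in Q$ *admissible* if $\sum_kG(r_k,\nu(r_k))<\infty$, the sum being taken over large $k$. A definable selection of minimizers of $G(r,\cdot)$ is admissible. Every such curve has a limit $\nu(\infty)$.

*Admissible curves control the iterates.* Let $\nu$ be admissible, and put $V_k=D(\nu(r_k),\lambda^{k+1})$. Fix a coordinate $i$ and write $a=\nu_i(r_{k-1})$, $b=\nu_i(r_k)$ and $\lambda=\lambda_i^k$. Then

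$$D(b,\lambda)-D(a,\lambda)=\int_a^b\log(s/\lambda)\,ds.$$

If $\nu_i$ is eventually nonincreasing, this is at most $\int_b^a\log(M/s)\,ds$, which is summable in $k$. Otherwise $\nu_i$ is eventually increasing, and $a\ge c$. Since $\log(a/\lambda)\le1+D(a,\lambda)/a$, the integral is then at most $C(b-a)[1+D(a,\lambda)]$.

Combining these bounds with (17), we find summable $\varepsilon_k\ge0$ such that

$$V_k+G(r_k,\gamma^k)\le(1+\varepsilon_k)V_{k-1}+\varepsilon_k.$$

Hence $V_k$ has a finite limit, and

$$\sum_kG(r_k,\gamma^k)<\infty. \tag{18}$$

Moreover, if $\nu_i(\infty)>0$ then $\lambda_i^k$ stays away from zero.

*Admissible curves exist close to the iterates.* Given $N\ge2$, cover $[0,M]$, for large $r$, by the following intervals:

- $[\omega_{j-1}(r),\omega_j(r)]$ for $j=1,\dots,N$;
- $[\omega_N(r),1/N]$;
- finitely many fixed subintervals of $[1/N,M]$, each of length at most $1/N$.

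Their products form finitely many moving boxes $K(r)$ that cover $Q$. Say that $K$ is *visited* at $k$ if $\gamma^k\in K(r_k)$.

Among the boxes visited infinitely often, there is one, $K^N$, for which $\min_{K(r)}G(r,\cdot)$ is smallest for all large $r$. This is because differences of these minima are definable and so eventually have constant sign. For large $k$, the point $\gamma^k$ lies in a box that is visited infinitely often, so

$$\min_{K^N(r_k)}G(r_k,\cdot)\le G(r_k,\gamma^k).$$

By (18), a definable selection $\nu^N(r)$ of minimizers over $K^N(r)$ is admissible.

Pass to a subsequence of values of $N$. We can arrange that, for some numbers $\eta_N\downarrow0$ and integers $j(N)\to\infty$, each coordinate $i$ is of one of three types:

(i) the $i$th side of $K^N$ is the same interval $[\omega_{j-1},\omega_j]$ for all $N$;

(ii) it lies within $\eta_N$ of a fixed number $\hat\mu_i>0$;

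(iii) it lies in $[\omega_{j(N)}(r),\eta_N]$ for large $r$.

Put $\hat\mu_i=0$ for types (i) and (iii). Each $K^N$ is visited infinitely often, so $\hat\mu$ is a limit point of $\gamma^k$, and hence of $\lambda^k$. By the first part of the proof, $\nu_i^N(\infty)=0$ whenever $\hat\mu_i=0$.

*Conclusion.* Fix a large $N$ in the subsequence. By (16), choose $N'\ge N$ in the subsequence so that $\nu_i^N\le\omega_{j(N')}$ eventually, for every $i$ of type (iii). We estimate the terms of $V_k=D(\nu^N(r_k),\lambda^{k+1})$ at the visits to $K^{N'}$.

For type (i), we have $\lambda_i^{k+1}\ge\max[1/r_k,\omega_{j-1}(r_k)]$, so $\log(1/\lambda_i^{k+1})\le2\log_jr_k$. The term is at most

$$\lambda_i^{k+1}+2\omega_j(r_k)\log_jr_k,$$

which tends to zero. For type (ii), the term is at most $C\eta_N$ by (6), with $C$ independent of $N$. For type (iii), we have $\nu_i^N(r_k)\le\lambda_i^{k+1}$, so the term is at most $\lambda_i^{k+1}\le\eta_N$.

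The whole sequence $V_k$ converges, so its limit is at most $C\eta_N$. By (6), every limit point of $\lambda^k$ lies within $C\sqrt{\eta_N}$ of $\nu^N(\infty)$. Letting $N\to\infty$ shows that there is only one limit point. ∎

To describe the limit and the rate we add an assumption on the floor.

5. The ratio $L_{k-1}/L_k$ is bounded.

Lemma 2 of [17] shows that nonbinding constraints eventually sit at the floor. The next lemma extends this to every constraint outside $B$.

**Lemma 4.** *Suppose that the data have locally Lipschitz gradients and that assumption 5 holds. Then $\gamma^k-\lambda^k\to0$, and for large $k$*

$$\lambda_i^k=L_{k-1}\quad\text{for }i\notin B,\qquad g_i(x_k)\le C/r_k\quad\text{for all }i.$$

*Proof.* Put $q_k=\delta_k/L_k$. Some $\mu\in\Lambda$ lies within $L_{k-1}(q_{k-1}+\sqrt m)$ of $\lambda^k$. By (6), (8) and Lemma 3,

$$cr_kL_k^2q_k^2+D(\gamma^k,\lambda^k)\le L_{k-1}(q_{k-1}+\sqrt m)^2.$$

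Thus $q_k\le C(r_kL_k)^{-1/2}(q_{k-1}+\sqrt m)$, which forces $q_k\to0$. For $i\notin B$ it follows that $\gamma_i^{k-1}\le\delta_{k-1}<L_{k-1}$, so $\lambda_i^k=L_{k-1}$.

It also follows that $D(\gamma^k,\lambda^k)\le CL_k$, so $\gamma^k-\lambda^k\to0$. Dividing the $i$th term by $\lambda_i^k\ge L_k$ gives $D(\gamma_i^k/\lambda_i^k,1)\le C$. Hence $\exp[r_kg_i(x_k)]=\gamma_i^k/\lambda_i^k$ is bounded. ∎

Now let the data be $C^2$, fix $x^*\in X^*$, and write

$$J_i=\nabla g_i(x^*),\qquad H(\mu)=\nabla_x^2\ell(x^*,\mu),$$

$$S=\{d:J_i'd=0\text{ for }i\in B\},\qquad T=\{i\notin B:g_i(x^*)=0\}.$$

Our last two assumptions are these.

6. The data are $C^2$, and $H(\mu)$ is positive definite on $S$ for every $\mu\in\Lambda$.
7. Strict complementarity fails, in the sense that $T\ne\emptyset$.

Assumption 6 holds, for instance, when $\nabla^2f(x^*)$ is positive definite. It implies $X^*=\{x^*\}$, since the direction $d$ to another solution would satisfy $d\in S$ and $d'H(\mu)d=0$.

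For $\mu\in\Lambda$ define

$$\Psi(\mu)=\min\{\tfrac12d'H(\mu)d:\ d\in S,\ J_i'd\le-1\text{ for }i\in T\}. \tag{19}$$

This quadratic program is feasible. Otherwise Motzkin's theorem of the alternative gives a relation $\sum_{B\cup T}w_iJ_i=0$ in which the $w_i$, $i\in T$, are nonnegative and not all zero. Adding a small multiple of $w$ to a point of $\Lambda^+$ would then give an optimal multiplier that is positive outside $B$.

By assumption 6, (19) has a unique solution $d(\mu)\ne0$, which is continuous in $\mu$. The function $\Psi$ is positive, continuous and concave. Let $\Psi^*$ be its maximum on $\Lambda$, and $\Lambda^*$ the set of its maximizers.

Programs of this form are familiar from sensitivity theory [6], where they describe the effect of tightening constraints. The next lemma shows that the floor tightens the constraints in $T$ by $t_k$. Let $\pi^k$ be the point of $\Lambda$ nearest to $\gamma^k$.

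**Lemma 5.** *Under assumptions 5–7,*

$$x_k-x^*=t_k[d(\pi^k)+o(1)],\qquad-\sum_{i\notin B}\gamma_i^kg_i(x_k)=t_k^2[2\Psi(\pi^k)+o(1)]. \tag{20}$$

*Proof.* Put $\sigma_k=\max[|x_k-x^*|,t_k]$, and note that $r_k\sigma_k\to\infty$. For nonbinding constraints, $\gamma_i^k\le e^{-cr_k}=o(t_k^2)$. Since $\nabla_x\ell(x_k,\gamma^k)=0$, inequality (11) gives $\delta_k\le C\sigma_k$. So every subsequence has a further subsequence along which

$$\pi^k\to\mu,\qquad\frac{x_k-x^*}{\sigma_k}\to d,\qquad\frac{\gamma^k-\pi^k}{\sigma_k}\to w,\qquad\frac{t_k}{\sigma_k}\to\kappa,$$

with $\max[|d|,\kappa]=1$. It suffices to prove (20) along such a subsequence.

Subtract $\nabla_x\ell(x^*,\pi^k)=0$ from $\nabla_x\ell(x_k,\gamma^k)=0$ and divide by $\sigma_k$. In the limit,

$$H(\mu)d+\sum_{i\in B\cup T}w_iJ_i=0,\qquad w_i\ge0\quad\text{for }i\in T. \tag{21}$$

For $i\in B\cup T$ we have $g_i(x_k)/\sigma_k\to J_i'd$, and so $J_i'd\le0$ by Lemma 4. If $\mu_i>0$, then $\gamma_i^k/\lambda_i^k\to1$, and so $J_i'd=0$. For $\bar\mu\in\Lambda^+$ it follows that

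$$\sum_{i\in B}\bar\mu_iJ_i'd=-\nabla f(x^*)'d=\sum_{i\in B}\mu_iJ_i'd=0.$$

Every term on the left is nonpositive, so $d\in S$.

For $i\in T$, Lemma 4 and assumption 5 give

$$g_i(x_k)=-t_k+\frac{\log(r_k\gamma_i^k)+O(1)}{r_k}.$$

Here $r_k\gamma_i^k\le Cr_k\sigma_k$, and $r_k\gamma_i^k\sim w_ir_k\sigma_k$ if $w_i>0$. Dividing by $\sigma_k$, we find

$$J_i'd\le-\kappa,\quad\text{with equality if }w_i>0. \tag{22}$$

Multiplying (21) by $d$ now gives $d'H(\mu)d=\kappa\sum_Tw_i$. If $\kappa=0$, then $|d|=1$, and this contradicts assumption 6. So $\kappa>0$, and (21), (22) are the Kuhn–Tucker conditions of (19) at $d/\kappa$. Hence $d/\kappa=d(\mu)$, which is the first claim.

The sum in (20), with its minus sign and divided by $t_k^2$, tends to

$$-\kappa^{-2}\sum_{i\in T}w_iJ_i'd=\kappa^{-2}d'H(\mu)d=2\Psi(\mu).$$

This is the second claim. ∎

**Theorem 3.** *Let assumptions 5–7 hold, and let the starting point be arbitrary.*

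*(a) If $\sum\tau_k=\infty$, then $\operatorname{dist}(\lambda^k,\Lambda^*)\to0$. In particular, if $\Psi$ has a unique maximizer, then $\lambda^k$ converges to it.*

*(b) Whether or not the series converges, there is a vector $d^\infty\ne0$ such that*

$$x_k-x^*=\frac{\log(r_kL_k)}{r_k}\,[d^\infty+o(1)].$$

*Consequently, $|x_{k+1}-x^*|/|x_k-x^*|\to0$ if and only if $r_{k+1}/r_k\to\infty$.*

*Proof of (a).* If $B$ is empty, then $\Lambda=\{0\}$ and there is nothing to prove. Otherwise, let $\mu\in\Lambda$ satisfy $\mu_i\ge L_k$ for $i\in B$. Summing (9) over $B$ gives

$$D_B(\mu,\lambda^{k+1})-D_B(\mu,\lambda^k)\le r_k\Big[\ell(x_k,\gamma^k)-\ell(x_k,\mu)-\sum_{i\notin B}\gamma_i^kg_i(x_k)\Big].$$

Expand $\ell(\cdot,\mu)$ about its minimizer $x^*$. By (20), and because $d(\pi^k)$ is feasible in (19),

$$\ell(x_k,\mu)\ge f^*+t_k^2[\Psi(\mu)-o(1)],$$

uniformly for $\mu\in\Lambda$. Expand $\ell(\cdot,\gamma^k)$ about its minimizer $x_k$. Since $\ell(x^*,\gamma^k)\le f^*$,

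$$\ell(x_k,\gamma^k)\le f^*-t_k^2[\Psi(\pi^k)-o(1)].$$

With the second part of (20) these give, uniformly in $\mu$,

$$D_B(\mu,\lambda^{k+1})-D_B(\mu,\lambda^k)\le\tau_k[\Psi(\pi^k)-\Psi(\mu)+o(1)]. \tag{23}$$

Points of $\Lambda^*$ may violate the condition $\mu_i\ge L_k$, so we move them inward. Fix $\bar\mu\in\Lambda^+$, put $\rho_k=L_k/\min_{i\in B}\bar\mu_i$, and define

$$\mu^{(k)}=(1-\rho_k)\mu+\rho_k\bar\mu,\qquad W_k=\min_{\mu\in\Lambda^*}D_B(\mu^{(k)},\lambda^k).$$

Inequality (23) applies to $\mu^{(k)}$, and $\Psi(\mu^{(k)})\ge(1-\rho_k)\Psi^*$ for $\mu\in\Lambda^*$.

We have $\partial D(a,b)/\partial a=\log(a/b)$. By assumption 5, replacing $\mu^{(k)}$ by $\mu^{(k+1)}$ therefore changes $D_B(\cdot,\lambda^{k+1})$ by at most

$$\varepsilon_k=C(L_k-L_{k+1})\log(C/L_k).$$

These numbers are summable, by comparison with the integral of $\log(C/s)$ near zero. Thus

$$W_{k+1}\le W_k+\tau_k[\Psi(\pi^k)-\Psi^*+o(1)]+\varepsilon_k. \tag{24}$$

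Suppose that $\pi^k\to\mu\in\Lambda^*$ along a subsequence. Then $\lambda^k\to\mu$ along it by Lemma 4, and we claim that $W_k\to0$ along it. The terms of $D_B(\mu^{(k)},\lambda^k)$ with $\mu_i>0$ tend to zero by continuity. If $\mu_i=0$, then $\mu_i^{(k)}\le CL_k\le C\lambda_i^k$, so the term is at most $C\lambda_i^k\to0$.

By compactness and (24), for each $\epsilon>0$ there is therefore an $\eta>0$ such that, for large $k$,

$$W_k\ge\epsilon\quad\text{implies}\quad W_{k+1}\le W_k-\eta\tau_k+\varepsilon_k.$$

Since $\sum\tau_k=\infty$, we have $W_k<\epsilon$ infinitely often. In every case $W_{k+1}\le W_k+\tau_k+\varepsilon_k$, and $\tau_k\to0$. Hence $\limsup W_k\le\epsilon$. So $W_k\to0$, and (a) follows from (6), the coordinates outside $B$ tending to zero by Lemma 1.

*Proof of (b).* If $\sum\tau_k<\infty$, then $\pi^k$ converges by Theorem 1(a), and (20) gives the formula.

Otherwise, by (a), it suffices to show that $d(\cdot)$ is constant on $\Lambda^*$. Let $\mu,\nu\in\Lambda^*$, and let $d$ solve (19) at their midpoint, which also lies in $\Lambda^*$. The numbers $\frac12d'H(\mu)d$ and $\frac12d'H(\nu)d$ are both at least $\Psi^*$, and their average is $\Psi^*$. So $d=d(\mu)=d(\nu)$.

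Finally, with $R_k=r_{k+1}/r_k\ge1$, assumption 5 gives

$$\frac{t_{k+1}}{t_k}=\frac1{R_k}\Big[1+\frac{\log R_k+O(1)}{\log(r_kL_k)}\Big].$$

This tends to zero exactly when $R_k\to\infty$. ∎

Part (b) is a counterpart of the square root rate of the logarithmic barrier on degenerate programs [20]. Part (a) cannot be strengthened to convergence for all $C^2$ data, since (12) satisfies assumptions 6 and 7 and has $\Psi$ constant.

We close with two examples. The first shows that the threshold of Theorem 1 is visible even on a quadratic program with a quadratic constraint.

**Example 1.** Minimize $-y+z^2/2$ subject to $y\le0$, $y+z^2\le0$ and $-z\le0$. Here $\Lambda=\{\mu\ge0:\mu_1+\mu_2=1,\ \mu_3=0\}$, $T=\{3\}$, and $\Psi(\mu)=\frac12+\mu_2$. Under assumption 5, Theorems 1(a) and 3(a) give

$$\lambda^k\to(0,1,0)\quad\text{if and only if}\quad\sum\tau_k=\infty.$$

Take $L_k=r_k^{-1/2}$. With $r_k=k$, the first multiplier tends to zero from every starting point. With $r_k=k^{1+\epsilon}$ and $\epsilon>0$, it never does.

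The second example shows that the hypothesis on the floor in Theorem 2 cannot be dropped, even for polynomial data.

**Example 2.** For $x=(y,u,v)$ take

$$f=-y+\tfrac12u^2+\tfrac14v^4,\quad g_1=y+(5u)^4,\quad g_2=y+v^4,\quad g_3=-u,\quad g_4=-v.$$

Then $X^*=\{0\}$ and $\Lambda=\{\mu\ge0:\mu_1+\mu_2=1,\ \mu_3=\mu_4=0\}$.

Let $U_k=\sqrt{r_k}$. Start with a large integer $r$ and $L=r^{-1/4}$, and repeat the following cycle.

- Hold the parameters fixed for $r^4$ iterations.
- Lower $L$ to $r^{-3/4}$, by a factor of at most two per iteration.
- Hold the parameters fixed for another $r^4$ iterations.
- Replace $r$ by $r^3$, which restores $L=r^{-1/4}$.

Conditions (4) and assumptions 1–5 hold. By Lemma 4, stationarity gives

$$u_k(1+2500\gamma_1^ku_k^2)=L_{k-1}e^{-r_ku_k},\qquad v_k^3(1+4\gamma_2^k)=L_{k-1}e^{-r_kv_k}.$$

Hence $r_ku_k\sim\log(r_kL_k)$ and $r_kv_k\sim\log(r_k^3L_k)$. The ratio $5u_k/v_k$ tends to $15/11$ in the first holding period of each cycle, and to $5/9$ in the second.

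In late cycles, the last term of (15) is therefore at least $r^{-3}$ in the first period and at most $-r^{-3}$ in the second. Its sum over a period has magnitude at least $r$, while $|\log(\lambda_1^k/\lambda_2^k)|\le\log(2r)$. As in the proof of Theorem 1(b), both endpoints of $\Lambda$ are limit points of $\lambda^k$.

## Conclusions

The floor in (3) can decide which multiplier the algorithm returns. In the setting of Theorem 3, it holds the iterates a distance of order $t_k$ inside each constraint that is binding but carries no multiplier. At that distance the other binding constraints differ through their curvature, by amounts of order $t_k^2$. The update multiplies these differences by $r_k$, which produces a drift of order $\tau_k$ per iteration. When the drift is not summable it overrides the starting point and carries the multipliers to the maximizers of $\Psi$.

This is an effect of slow penalty growth. If $r_k\ge k^{1+\epsilon}$, the series converges for every admissible floor, and on smooth programs the multipliers converge to a point of maximal support. The effect on the rate is present at every speed. Under the assumptions of Theorem 3, convergence is superlinear only when the penalty parameter itself grows superlinearly.

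All the results assume exact minimization in Step 1. We have not determined whether $\sum r_kt_k^p<\infty$ suffices for convergence on $C^p$ programs when $p\ge3$. Nor have we identified the limit given by Theorem 2 when $\Psi$ has more than one maximizer.

---

1. Alvarez, F., M. Carrasco and T. Champion, "Dual Convergence for Penalty Algorithms in Convex Programming," J. Optim. Theory Appl., Vol. 153, 2012.

2. Attouch, H. and R. Cominetti, "A Dynamical Approach to Convex Minimization Coupling Approximation with the Steepest Descent Method," J. Differential Equations, Vol. 128, 1996.

3. Baillon, J.-B. and R. Cominetti, "A Convergence Result for Nonautonomous Subgradient Evolution Equations and Its Application to the Steepest Descent Exponential Penalty Trajectory in Linear Programming," J. Funct. Anal., Vol. 187, 2001.

4. Birgin, E. G., R. A. Castillo and J. M. Martínez, "Numerical Comparison of Augmented Lagrangian Algorithms for Nonconvex Problems," Comput. Optim. Appl., Vol. 31, 2005.

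5. Birgin, E. G., A. De Marchi and P. Mehlitz, "Elastically Safeguarded Augmented Lagrangian Methods," arXiv:2607.02697, 2026.

6. Bonnans, J. F. and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

7. Cominetti, R. and J. San Martín, "Asymptotic Analysis of the Exponential Penalty Trajectory in Linear Programming," Math. Programming, Vol. 67, 1994.

8. Csiszár, I. and G. Tusnády, "Information Geometry and Alternating Minimization Procedures," Statistics and Decisions, Supplement Issue 1, 1984.

9. De Marchi, A., T. Hoheisel and P. Mehlitz, "Augmented Lagrangian Methods for Fully Convex Composite Optimization," arXiv:2511.07117, 2025.

10. van den Dries, L. and C. Miller, "On the Real Exponential Field with Restricted Analytic Functions," Israel J. Math., Vol. 85, 1994.

11. van den Dries, L. and C. Miller, "Geometric Categories and O-minimal Structures," Duke Math. J., Vol. 84, 1996.

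12. Echebest, N., M. D. Sánchez and M. L. Schuverdt, "Convergence Results of an Augmented Lagrangian Method Using the Exponential Penalty Function," J. Optim. Theory Appl., Vol. 168, 2016.

13. Eckstein, J., "Approximate Iterations in Bregman-Function-Based Proximal Algorithms," Math. Programming, Vol. 83, 1998.

14. Graña Drummond, L. M. and Y. Peterzil, "The Central Path in Smooth Convex Semidefinite Programs," Optimization, Vol. 51, 2002.

15. Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards, Vol. 49, 1952.

16. Kort, B. W. and D. P. Bertsekas, "A New Penalty Function Method for Constrained Minimization," Proc. IEEE Conference on Decision and Control, 1972.

17. Murphy, F. H., "Improved Convergence Rate Results for a Class of Exponential Penalty Functions," Discussion Paper 115, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

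18. Niesen, U., D. Shah and G. W. Wornell, "Adaptive Alternating Minimization Algorithms," IEEE Trans. Inform. Theory, Vol. 55, 2009.

19. Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," Math. Programming, Vol. 60, 1993.

20. Wright, S. J. and D. Orban, "Properties of the Log-Barrier Function on Degenerate Nonlinear Programs," Math. Oper. Res., Vol. 27, 2002.
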